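# The Limits of Low-degree Partitioning, with Applications to Constraint Satisfaction and Hereditary Subgraph Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the approximability of binary constraint satisfaction on graphs of maximum degree Δ, for every Δ ≥ 3. Covering the graph by pseudoforests gives a ratio of 2/Δ. We show that for every ε > 0 there is a domain size for which the ratio 2/Δ + ε is NP-hard under randomized reductions, even on satisfiable instances. The previous bound was asymptotic in Δ and did not cover satisfiable instances.

The hardness persists when the input is an unlabeled graph. For every even Δ ≥ 4 and ε > 0, we construct a hereditary property, recognizable in polynomial time, whose maximum induced subgraph problem is hard, in the same sense, to approximate within 4/(Δ+2) + ε. A similar bound holds for odd Δ. We obtain the exact threshold 3/4 when Δ = 3, and the exact threshold 2/Δ for edge subgraphs with monotone properties. Unless NP has randomized $n^{O(\log n)}$-time algorithms, one property of each kind serves for all Δ and ε.

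## 1 Introduction

A simple way to approximate a maximization problem on a graph is to split the graph into a few sparse parts, solve each part exactly, and keep the best solution. Halldórsson and Lau [8] applied this to a partition theorem of Lovász [14]. For graphs of maximum degree Δ, they obtained a ratio of $1/\lceil(\Delta+1)/3\rceil$ for hereditary induced subgraph problems and for maximum compatible constraint satisfaction.

The method uses almost nothing about the problem being solved, so one may expect to do much better. For weighted independent set this is so: semidefinite programming gives a ratio of $\Omega(\log\Delta/(\Delta\log\log\Delta))$ [7, 9]. We ask whether partitioning can be substantially improved in its full generality, and show that it cannot.

Our results all come from one kind of gap. It is hard to tell whether almost the whole graph is feasible, or whether every feasible subgraph is within εn edges of a forest.

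**Our results** After the definitions in Section 2, we prove this gap for constraint satisfaction in Section 3. The proof needs only the PCP theorem and parallel repetition. In Section 4 we remove the constraints from the input and encode them in the lengths of cycles, in such a way that they can be read from any subgraph that is far from a forest. Section 5 treats induced subgraphs and gives the remaining algorithms.

Let $\rho_3=3/4$, and for Δ ≥ 4 let

$$\rho_\Delta=\frac1{\lfloor\Delta/2\rfloor+1}+\frac1{\lceil\Delta/2\rceil+1}.$$

For even Δ this is $4/(\Delta+2)$. Our bounds are as follows.

| Problem | Degree | Achievable ratio | Hard ratio |
|---|---|---|---|
| MAX-CSP | Δ ≥ 3 | 2/Δ | 2/Δ + ε |
| Monotone subgraph problems | Δ ≥ 3 | 2/Δ − ε | 2/Δ + ε |
| MAX COMPATIBLE CSP and hereditary induced subgraph problems | Δ = 3 | 3/4 − ε | 3/4 + ε |
| The same | Δ = 4 | 1/2 − ε | 2/3 + ε |
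| The same | Δ ≥ 5 | 3/(Δ+1) − ε | $\rho_\Delta$ + ε |

The last column assumes NP ⊄ BPP, and the domain size or the graph property depends on Δ and ε. For the two constraint problems it holds on satisfiable instances. If NP has no randomized $n^{O(\log n)}$-time algorithms, the graph properties can be chosen independently of Δ and ε. In particular, there is then a fixed hereditary problem with no ratio of the form $\omega(1/\Delta)$.

The properties are constructed for the purpose, and we claim nothing about familiar ones such as planarity. In the last two rows we leave a factor of at most 4/3 undecided.

**Previous results** Lee and Manurangsi [13] gave a ratio of $2/(\Delta+1)$ for MAX-CSP. For large Δ, they proved that $(3+o(1))/\Delta$ is NP-hard under randomized reductions, and that $(2+o(1))/\Delta$ is hard under the Unique Games Conjecture. Minzer and Zheng [16] removed the conjecture by constructing PCPs with a nearly optimal tradeoff between alphabet size and soundness. Those PCPs have imperfect completeness. Through line graphs, their result also gives the asymptotic bound $(4+o(1))/\Delta$ for MAX COMPATIBLE CSP.

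Lund and Yannakakis [15] proved hardness of approximation for hereditary problems on general graphs. For independent set in bounded-degree graphs, a ratio of order $\log^2\Delta/\Delta$ is hard under the Unique Games Conjecture [4]. We know of no earlier bound of order 1/Δ for a hereditary graph property recognizable in polynomial time.

We use several known ideas. Reducing degrees by random sampling appears in [20, 13], and ball growing is due to Awerbuch [5]. Line graphs of high-girth graphs were used as obstacles to partitioning in [1, 11]. Our algorithm for Δ = 3 is a randomized form of the series-parallel reduction of Edwards and Farr [6].

## 2 Preliminaries

Graphs are simple, and logarithms are binary unless a base is shown. We assume 0 < ε < 1. The *cycle rank* β(H) is the least number of edges whose removal turns H into a forest. Thus $|E(H)|\le |V(H)|+\beta(H)$.

**Constraint satisfaction** MAX-CSP is the following problem.

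> **INSTANCE**: A graph, a domain of size k, and a binary relation on the domain for each edge.
> **SOLUTION**: Values for the vertices that satisfy as many of the relations as possible.

MAX COMPATIBLE CSP has the same instances. It asks for a largest vertex set that can be given values satisfying every edge inside the set.

**Graph properties** A property is a class of graphs closed under isomorphism. It is *hereditary* if it is closed under induced subgraphs, and *monotone* if it is closed under all subgraphs. We consider only properties recognizable in polynomial time.

The *induced subgraph problem* of a hereditary property asks for a largest vertex set inducing a graph with the property. The *subgraph problem* of a monotone property asks for a spanning subgraph with the property and as many edges as possible.

**Approximation** Ratios compare a solution with the optimum and are at most 1. For randomized algorithms they hold in expectation. We call a ratio *hard* if achieving it in randomized polynomial time implies NP ⊆ BPP.

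A *pseudoforest* is a graph with at most one cycle in each component.

**Observation 1** *In a graph of maximum degree Δ ≥ 2, one can find in polynomial time Δ pseudoforests that cover each edge exactly twice.*

**Proof.** Form the bipartite graph joining each edge to its two ends, and properly color its edges with Δ colors by König's theorem. Each color assigns some edges of the original graph to distinct ends, so these edges form a pseudoforest. Every original edge receives two colors. ∎

**Lifts** Let B be a graph with edges $e_1,\dots,e_L$, written $e_j=(u_j,v_j)$. Given a set X of *points* and permutations $\sigma_1,\dots,\sigma_L$ of X, the corresponding *lift* has vertex set $V(B)\times X$. Its edges of *level j* join $(u_j,x)$ to $(v_j,\sigma_j(x))$, for $x\in X$. They form a matching.

For a subgraph H of the lift, $H_{<j}$ and $H_{\le j}$ keep only the edges of the indicated levels. A subgraph lies *over* $Q\subseteq X$ if its vertices are in $V(B)\times Q$. An *ε-lift* is obtained from a lift on n vertices by deleting at most εn edges.

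A path in a lift projects to a non-backtracking walk in B. If the path is shorter than the girth of B, its edges therefore have distinct levels.

Every graph has lifts of arbitrarily large girth. Indeed, if the girth is g, a random two-point lift preserves the number of g-cycles in expectation, while the trivial one doubles it. Some two-point lift thus has fewer g-cycles, and we can repeat, since a lift of a lift is a lift.

**Games** Our reductions start from *games*, which are constraint systems on bipartite graphs without isolated vertices. We call their vertices *variables*. The *value* of a game is the largest fraction of its constraints that can be satisfied together.

In a *t-linear* game every variable has a *type*.

- A left variable has a type $c\in\mathbb F_2^t$. Its values are the $3\times t$ matrices over $\mathbb F_2$ with column sums c.
- A right variable has a type $p\in\{1,2,3\}^t$. Its values are the vectors in $\mathbb F_2^t$.

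A constraint between a matrix M and a vector a requires $M[p_i,i]=a_i$ for all i. Left types are regarded as different from right types. Thus the domains and constraints are systems of linear equations determined by the types.

**Lemma 2** *For every s > 0 there are k and t such that the following hold.*

*(a) It is NP-hard to distinguish satisfiable games of domain size k from those of value at most s.*

*(b) For every γ > 0, it is NP-hard to distinguish t-linear games of value at least 1 − γ from those of value at most s.*

**Proof.** Part (a) is the standard consequence of the PCP theorem [2, 3] and parallel repetition [18].

For (b), Håstad [10] showed that, for every η > 0, it is NP-hard to tell whether a system of equations $x+y+w=c$ over $\mathbb F_2$ has value at least 1 − η or at most 2/3. Make three copies of each unknown, and replace each equation by

$$x_1+y_2+w_3=c,\qquad x_2+y_3+w_1=c,\qquad x_3+y_1+w_2=c.$$

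If all three hold, the sums of the copies satisfy the original equation. The new system therefore has value at least 1 − η or at most 8/9.

Consider the game that compares a solution of an equation with a value for one of its three unknowns. Its value is at least 1 − η or at most 26/27. Its t-fold parallel repetition is t-linear, with the right-hand sides and the copy numbers as types. In the first case the repeated game has value at least 1 − tη. In the second, by [18], it has value at most s for some t depending only on s. Take η = γ/t. ∎

## 3 Simple Layered Lifts

In a sparse random sample of a game, each vertex has $\log k$ bits of freedom, while each satisfied edge costs about $\log(1/s)$ bits. The usual analysis is tight only when these quantities nearly agree. We avoid comparing them by playing a separate copy of the game on each level of a lift. The edges of one level also serve as equality constraints for all higher levels, so that large sets of vertices must share one value.

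Fix ε and a graph $B_0$ with at least one edge and maximum degree at most Δ, where Δ ≥ 3. Put $h=\lceil1/\varepsilon\rceil$, and let B be a lift of $B_0$ of girth greater than 2h. Let B have b vertices and L edges. We write $N=|X|$ and $n=bN$.

Let H be a subgraph of a lift of B. An edge of H of level j is *anchored* if each of its ends is within distance h − 1, in $H_{<j}$, of a cycle of $H_{<j}$. Anchored edges account for almost all of the cycle rank.

**Lemma 3** *If H has a anchored edges, then $\beta(H)\le a+n/h$.*

**Proof.** The difference $\beta(H_{\le j})-\beta(H_{<j})$ is at most the number of level-j edges that lie on cycles of $H_{\le j}$. Let e be such an edge, and suppose that it is not anchored. Then it has an end u that is not within distance h − 1 of a cycle in $H_{<j}$.

Follow a cycle of $H_{\le j}$ through e, starting at u and moving away from e. Charge e to the first h vertices, including u. The h − 1 edges traversed form a path together with e, so they have levels below j. Hence each charged vertex lies on a cycle of $H_{\le j}$ but on none of $H_{<j}$. For a given vertex, this can happen for only one j.

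Suppose that two edges of level j charge the same vertex. Their chosen ends are distinct, and are joined in $H_{<j}$ by a path of length at most 2h − 2. This path projects to a non-backtracking walk in $B-e_j$ that starts and finishes at ends of $e_j$. So B has a cycle of length at most 2h − 1, a contradiction.

Each vertex is thus charged at most once, and at most n/h edges are charged in all. ∎

**The construction** Let Ψ be a game. Each of its constraints gives two *arcs*, one in each direction. Let z be the number of arcs. By taking disjoint copies of Ψ, we may assume that z exceeds any given constant.

We arrange the points in nested *clusters*. The only cluster of level L is X, and the clusters of level 0 are single points. Each cluster Q of level j ≥ 1 is partitioned into clusters of level j − 1, each of which *carries* a variable of Ψ. For a point x, let $y_j(x)$ be the variable carried by its cluster of level j − 1. We require

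$$|\{x\in Q: y_j(x)=y\}|=|Q|\deg(y)/z\qquad\text{for every variable } y. \tag{1}$$

All cluster sizes will be powers of z, with subclusters strictly smaller than their parents. This provides the divisibility needed for (1). Clusters of positive level will have at least $z^4$ points. For a vertex $v=(u,x)$ we also write $y_j(v)=y_j(x)$.

A permutation σ of a level-j cluster Q is *admissible* if each arc occurs as $(y_j(x),y_j(\sigma(x)))$ for exactly $|Q|/z$ points x. By (1), admissible permutations exist, and one can be sampled by distributing the points among the arcs at random. We let $\sigma_j$ act on every level-j cluster as a uniformly random admissible permutation, all choices being independent.

In the resulting lift, an edge of level j preserves $y_{j+1},\dots,y_L$. The variables $y_j$ at its two ends are joined by a constraint of Ψ, which we call the constraint of the edge.

Finally, we prune the lift. For each level-j cluster Q, delete every level-j edge over Q that lies on a cycle of length at most $\frac12\log_\Delta|Q|$ using only levels up to j. Call the remaining graph F. It has the following property.

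> (∗) A cycle of F whose highest level is j lies over one cluster Q of level j, and is longer than $\frac12\log_\Delta|Q|$.

**Lemma 4** *For large z, the graph F is an ε-lift of B with probability at least 9/10.*

**Proof.** Fix $\sigma_1,\dots,\sigma_{j-1}$, a level-j cluster Q of size q, and $x\in Q$. Put $g=\lfloor\frac12\log_\Delta q\rfloor$. In B there are at most $\Delta^g\le\sqrt q$ non-backtracking walks of length at most g that start with $e_j$ at $u_j$ and use only $e_1,\dots,e_j$.

Lift one of them from $(u_j,x)$, revealing $\sigma_j$ as needed. For the result to be a cycle, its last step of level j must use an edge not yet revealed. That step must also arrive at one particular vertex, determined by x and the walk. Condition on the revealed edges and on the variable $y_j$ at the new end. By symmetry, that end is uniform among at least $q/z-g\ge q/(2z)$ possibilities.

The level-j edge at $(u_j,x)$ is therefore pruned with probability at most $2z/\sqrt q\le2/z$. Markov's inequality completes the proof. ∎

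A *j-assignment* gives some of the vertices v a value in the domain of $y_j(v)$. It *passes* an edge of level j if it is defined at both ends and satisfies the constraint of the edge. From now on, let

$$s=2^{-L(L+8)/\varepsilon}.$$

**Lemma 5** *Suppose that Ψ has value at most s. For each j, let $\mathcal F_j$ be a family of at most $2^{(L+1)N}$ j-assignments, determined by $\sigma_1,\dots,\sigma_{j-1}$. With probability at least $1-L2^{-N}$, for every j, each member of $\mathcal F_j$ passes fewer than εN/L edges.*

**Proof.** Fix j, the earlier permutations, and $f\in\mathcal F_j$. Consider first a different experiment. In each level-j cluster Q, draw $q=|Q|$ independent pairs $(x,x')$. To draw a pair, choose a uniform arc $(y,y')$, and then uniform points $x,x'\in Q$ with $y_j(x)=y$ and $y_j(x')=y'$. Regard the pair as an edge from $(u_j,x)$ to $(v_j,x')$.

Once we fix the side of Ψ on which the arc starts, f defines a random partial assignment to Ψ, by choosing a random point of Q for each variable. Hence each pair passes with probability at most s. There are N independent pairs in all. The probability that at least εN/L of them pass is at most

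$$2^Ns^{\varepsilon N/L}=2^{-(L+7)N}.$$

We now use $m!\ge(m/e)^m$. In a given cluster, every arc is drawn exactly $q/z$ times with probability at least $q!/q^q\ge e^{-q}$. Given this, by (1), the first points of the pairs are distinct with probability at least $e^{-q}$. The same holds independently for the second points.

Thus, with probability at least $e^{-3N}>2^{-5N}$, the pairs form an admissible permutation in every cluster. Conditioned on this event, they have the distribution of $\sigma_j$. In the lift, then, f passes at least εN/L edges with probability at most $2^{-(L+2)N}$. Sum over f and j. ∎

**Theorem 6** *For every $B_0$ and ε, there is a randomized polynomial-time reduction from SAT to MAX-CSP with constant domain size, for which the following hold with probability at least 2/3. The constraint graph is an ε-lift of $B_0$, on n vertices. If the formula is satisfiable, so is the instance. Otherwise, under every assignment, the satisfied edges form a graph of cycle rank at most 2εn.*

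**Proof.** Take Ψ and k from Lemma 2(a). Give the clusters of level j ≥ 1 size $z^{j+3}$, so that F has polynomial size. The value of a vertex is an L-tuple of values of the game. An edge of level j requires that

- coordinates $j+1,\dots,L$ agree at its two ends, and
- the two j-th coordinates satisfy the constraint of the edge.

If α satisfies Ψ, then giving each vertex v the tuple $(\alpha(y_1(v)),\dots,\alpha(y_L(v)))$ satisfies every edge.

Suppose that Ψ has value at most s. Form a member of $\mathcal F_j$ by choosing a spanning subgraph of $F_{<j}$, and one value for each of its components that contains a cycle. By (∗), such a component has more than $2\log_\Delta z$ vertices. Hence, for large z,

$$|\mathcal F_j|\le 2^{LN}k^{\,n/(2\log_\Delta z)}\le2^{(L+1)N}.$$

Assume the conclusions of Lemmas 4 and 5. Take any assignment, and let H consist of the satisfied edges. The j-th coordinate is constant on each component of $H_{<j}$. Its restriction to the components containing cycles belongs to $\mathcal F_j$, and passes every anchored edge of level j. So H has fewer than εN anchored edges in all, and Lemma 3 gives $\beta(H)\le2\varepsilon n$. ∎

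**Theorem 7** *For every Δ ≥ 3, MAX-CSP on graphs of maximum degree Δ can be approximated within 2/Δ. For every ε > 0 there is a domain size for which the ratio 2/Δ + ε is hard, even on satisfiable bipartite instances.*

**Proof.** Dynamic programming solves MAX-CSP exactly on a pseudoforest. Solve it on each pseudoforest of Observation 1 and keep the best assignment.

For hardness, apply Theorem 6 to $B_0=K_{\Delta,\Delta}$ with a small parameter ε′. Either all of the at least $(\Delta/2-\varepsilon')n$ edges can be satisfied, or at most $(1+2\varepsilon')n$ can. ∎

## 4 Modified Layered Lifts

A graph property sees neither the constraints nor the levels of the edges, and it sees only the subgraph chosen as a solution. We pass information to it by giving clusters very different sizes, according to the types of their variables. A short cycle shows that a cluster is small, and a large connected union of such cycles shows that it is not too small.

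We first define the property. Let $\lambda_1<\lambda_2<\cdots$ be positive integers, and put $g_r=\sqrt{\lambda_r\lambda_{r+1}}$. We call the indices r *scales*.

**Definition 1** *For r ≥ 2, consider the subgraph of a graph H formed by the edges that lie on cycles of length at most $g_r$. An r-block of H is a component of this subgraph with more than $2^{\lambda_{r-1}}$ vertices.*

Keep B, h, L and s from Section 3, and take t from Lemma 2(b). A *signature of level i*, where $1\le i\le L$, is a sequence $(\tau_{i+1},\dots,\tau_L)$ of types of t-linear games. Let W be the number of signatures, and list them in order of nondecreasing level. A *window* is an interval $r_0+1,\dots,r_0+W$ of scales, which receive the signatures in this order. An r-block inherits the signature and level of r.

Put

$$\theta=\frac{\varepsilon}{\Delta L(W+1)},\qquad K=\lceil16/\theta^2\rceil.$$

Until Section 4.1, we take $\lambda_r=K^r$, with a window for each positive multiple $r_0$ of W.

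To an arbitrary graph H we attach a linear system over $\mathbb F_2$.

- A block A with signature $(\tau_{i+1},\dots,\tau_L)$ has an unknown $\xi_{A,j}$ for each $j>i$, ranging over the domain of type $\tau_j$.
- Let A and A′ be blocks whose scales are in the same window, and whose distance in H is at most 2h − 1. Suppose that their signatures differ at an index where both are defined, and let j be the largest such index. If the types there are a left and a right type, then $\xi_{A,j}$ and $\xi_{A',j}$ must satisfy the constraint for these types.

Let P be the class of graphs whose system has a solution.

**Lemma 8** *The property P is monotone, is unaffected by isolated vertices, and is recognizable in polynomial time.*

**Proof.** Each r-block of a subgraph of H lies in an r-block of H, and distances in the subgraph are no smaller. A solution for H therefore gives a solution for the subgraph. Isolated vertices play no part in the system.

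Blocks exist only for scales with $2^{\lambda_{r-1}}<|V(H)|$. They can be found by computing a shortest cycle through each edge. The system is then solved by Gaussian elimination. ∎

**The construction** Let Ψ be a t-linear game with z arcs. Choose the first window with $2^{\lambda_{r_0}}\ge(bz)^4$.

On a cluster of level i ≥ 1 the variables $y_{i+1},\dots,y_L$ are constant. Their types form the signature of the cluster, and hence determine its scale r in this window. We let the size of the cluster be the largest power q of z with $bq\le2^{\lambda_r}$. Then

$$q>2^{\lambda_r}/(bz)\ge2^{\lambda_r/2}\ge2^{\lambda_{r-1}}\ge z^4.$$

Sizes thus increase strictly with the scale, and so with the level. We build the clusters from the top down and construct F as in Section 3. It has at most $2^{\lambda_{r_0+W}}=z^{O(1)}$ vertices.

For a cluster of scale r and size q, since $\sqrt K\ge4\log\Delta$, we have

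$$\tfrac12\log_\Delta q\ \ge\ \frac{\lambda_r}{4\log\Delta}\ \ge\ \frac{\lambda_r}{\sqrt K}\ \ge\ g_{r-1}. \tag{2}$$

The next lemma shows that signatures are never misread.

**Lemma 9** *Let H be a subgraph of F. Every r-block of H lies over a cluster of scale r. The blocks of level below j are determined by $H_{<j}$. Moreover, F has no cycle of length at most $g_{r_0}$.*

**Proof.** Consider a cycle of length at most $g_r$, with highest level i. By (∗) and (2), it lies over a level-i cluster of scale at most r. This is impossible for $r\le r_0$, which proves the last claim. If r has level below j, then $i<j$, which proves the second.

The maximal clusters of scale at most r are disjoint. An r-block is a connected union of such cycles, so it lies over one of these clusters. At most $2^{\lambda_{r-1}}$ vertices lie over a cluster of scale less than r. The scale must therefore be r. ∎

Conversely, after a few deletions, every cycle lies in a block of suitable level.

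**Lemma 10** *From any subgraph H of F one can delete at most εn edges to obtain a graph H′ such that, for every j, each cycle of $H'_{\le j}$ lies in a block of H of level at most j.*

**Proof.** We use ball growing. In a graph of maximum degree Δ with at most $2^\lambda$ vertices, grow a ball until the next layer has at most θ times as many vertices as the ball. Cut the ball off and repeat. Since $1+\theta\ge2^\theta$, each ball has radius at most λ/θ. The number of edges cut is at most θΔ times the number of vertices.

In a connected graph of radius R, the fundamental cycles of a breadth-first tree from a center have length at most 2R + 1. Every edge other than a bridge lies on one of them.

By a *piece* we mean a 2-edge-connected component containing a cycle. Fix j, and declare the pieces of $H_{\le j}$ active. For $r=r_0+W,\dots,r_0$ in decreasing order, perform the following step. At its start, each active piece has at most $2^{\lambda_r}$ vertices.

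Apply ball growing to every active piece, and replace it by the pieces of the resulting balls. Every edge of a new piece lies on a cycle of length at most

$$2\lambda_r/\theta+1\le\sqrt K\,\lambda_r\le g_r.$$

Retire the new pieces with more than $2^{\lambda_{r-1}}$ vertices, and keep the others active. For $r=r_0$ there are no new pieces, by Lemma 9.

A piece retired at step r lies in an r-block of H. Being a connected subgraph of $H_{\le j}$, it also lies over a cluster of level j. By the size of the piece, this cluster has scale at least r. Hence r has level at most j.

Every cycle of $H_{\le j}$ that avoids the cut edges lies in a retired piece. Carry out the procedure separately for each j, and delete all the cut edges. There are at most $L(W+1)\theta\Delta n=\varepsilon n$ of them. ∎

**Theorem 11** *For every $B_0$ and ε, there are a monotone property P, recognizable in polynomial time, and a randomized polynomial-time reduction from SAT, for which the following hold with probability at least 2/3. The output F is an ε-lift of $B_0$, on n vertices. If the formula is satisfiable, deleting at most εn edges of F gives a graph in P. Otherwise, every subgraph of F in P has cycle rank at most 3εn.*

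**Proof.** Take Ψ from Lemma 2(b) with γ = ε/L. Lemma 4 gives the first claim.

Suppose that α violates at most a γ fraction of the constraints of Ψ. Obtain H from F by deleting the edges whose constraints α violates. By admissibility there are at most $\gamma LN\le\varepsilon n$ of them.

By Lemma 9, each block A of H lies over a cluster with the same signature. Thus $y_j$ is constant on A for each j above the level of A, and has the type listed in the signature. Let $\xi_{A,j}$ be the value of this variable under α.

Consider an equation between blocks A and A′ at index j. They are joined by a path in H with at most 2h − 1 edges, whose levels are distinct. The path is not trivial, since $y_j$ differs at its ends. Let $j^*$ be its highest level. The variables with index above $j^*$ agree at the two ends, so $j\le j^*$, and both signatures are defined at $j^*$.

The variable $y_{j^*}$ changes exactly once along the path, across a constraint satisfied by α. Its types at the two ends are therefore different. Hence $j=j^*$, and the equation holds. This proves that $H\in P$.

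Now suppose that Ψ has value at most s. Form a member of $\mathcal F_j$ as follows. Choose a spanning subgraph J of $F_{<j}$. For each block of J of level below j, choose a value in the domain of its type $\tau_j$. Give every vertex that is within distance h − 1 of such a block in J the value of one such block, selected by a fixed rule depending only on J. This is a j-assignment, by Lemma 9 and because the edges of J preserve $y_j$.

Blocks of one scale are disjoint and have more than $z^4$ vertices each. Domains have at most $4^t$ values. Hence, for large z,

$$|\mathcal F_j|\le2^{LN}\,4^{\,tWn/z^4}\le2^{(L+1)N}.$$

Assume the conclusion of Lemma 5. Let $H\in P$ be a subgraph of F, which we may take to be spanning, and let ξ solve its system. By Lemma 9, the graph $H_{<j}$ and the values $\xi_{A,j}$ define a member $f_j$ of $\mathcal F_j$.

Take H′ from Lemma 10, and let e be an anchored edge of H′ of level j. Each end of e is within distance h − 1, in $H_{<j}$, of a block of level below j. So $f_j$ is defined at both ends, and the two selected blocks are at distance at most 2h − 1 in H. Their signatures agree above j, and at j they give the types of the constraint of e. The equation between these blocks says that $f_j$ passes e.

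It follows that H′ has fewer than εN anchored edges. By Lemma 3,

$$\beta(H)\le\beta(H')+\varepsilon n\le3\varepsilon n. \qquad ∎$$

Taking $B_0=K_{\Delta,\Delta}$, as in Theorem 7, we obtain the following.

**Corollary 12** *For every Δ ≥ 3 and ε > 0, there is a monotone property, recognizable in polynomial time, for whose subgraph problem the ratio 2/Δ + ε is hard on graphs of maximum degree Δ.*

### 4.1 Extension to a Single Property

If the scales grow slightly faster, different windows can serve different parameters.

**Theorem 13** *There is one monotone property $P^*$, recognizable in polynomial time, for which Theorem 11 holds for all $B_0$ and ε, except that the reduction takes time $m^{O(\log m)}$ on formulas of length m.*

**Proof.** Let $\lambda_r=r!$. The equations within a window depend only on the scales and on h, L and t. For each positive multiple a of 30, let h, L, t be the exponents of 2, 3, 5 in a. If the corresponding W is at most 2a, use $a^2+1,\dots,a^2+W$ as a window with these parameters. These windows are disjoint.

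Define $P^*$ by the resulting system. Lemma 8 still holds, since the parameters of a window are smaller than its scales.

Given $B_0$ and ε, determine h, L, t, W and K as before. The integers a with the required exponents contain an arithmetic progression. Let R be the least integer with $R!\ge4\log(bz)$. Take the least such a with $a^2\ge R$, and put $r_0=a^2$.

For large z we have $W\le2a$, and $\lambda_{r+1}\ge K\lambda_r$ for all $r\ge r_0$. This is the only growth condition used in Lemmas 9 and 10 and in the analysis of Theorem 11. By Lemma 9, no other window contributes blocks to a subgraph of F.

Finally, $r_0+W\le R+O(\sqrt R)$. For large z this gives

$$\lambda_{r_0+W}\le((R-1)!)^2=O(\log^2z),$$

so F has $z^{O(\log z)}$ vertices. ∎

## 5 Applications to induced subgraph problems

For Δ = 3 we use the graph F itself, with $B_0=K_{3,3}$. A set S of vertices in an ε-lift of $K_{3,3}$ induces at least $(3/2-\varepsilon)n-3(n-|S|)$ edges. Consequently,

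$$|E(F[S])|\le|S|+3\varepsilon n\quad\text{implies}\quad|S|\le(3/4+2\varepsilon)n. \tag{3}$$

For Δ ≥ 4 we use the line graph of F, with

$$B_0=K_{\lfloor\Delta/2\rfloor+1,\ \lceil\Delta/2\rceil+1}.$$

This line graph has maximum degree at most Δ, and at least $(1/\rho_\Delta-\varepsilon)n$ vertices. In the next two proofs, the parameter of the reduction is taken sufficiently small at the end.

**Theorem 14** *For every Δ ≥ 3 and ε > 0, there is a domain size for which the ratio $\rho_\Delta+\varepsilon$ is hard for MAX COMPATIBLE CSP on graphs of maximum degree Δ, even on satisfiable instances.*

**Proof.** For Δ = 3, combine Theorem 6 with (3).

For Δ ≥ 4, make each edge of the instance of Theorem 6 a vertex, whose values are the pairs satisfying its relation. Edges with empty relations are dropped, and values are repeated to make the domains equally large. Two adjacent edges must agree at their common end.

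The compatible sets are exactly the sets of edges of F that can be satisfied together. Either all edges form such a set, or every such set has size at most $(1+2\varepsilon)n$. ∎

**Theorem 15** *For every Δ ≥ 3 and ε > 0, there is a hereditary property, recognizable in polynomial time, for whose unweighted induced subgraph problem the ratio $\rho_\Delta+\varepsilon$ is hard on graphs of maximum degree Δ.*

*Moreover, there is a single such property for which no ratio $\rho_\Delta+\varepsilon$ is achievable in randomized polynomial time, for any Δ ≥ 3 and ε > 0, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log n)})$.*

**Proof.** Take P from Theorem 11. Let Π consist of the triangle-free graphs in P together with their line graphs. It is hereditary because P is monotone.

By Whitney's theorem [21], a triangle-free graph is determined by its line graph, up to isolated vertices. Line graphs can be recognized, and this graph recovered, in polynomial time [19]. So Π is recognizable in polynomial time.

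Let Δ = 3. If the formula is satisfiable, remove one end of each edge deleted in Theorem 11. This leaves an induced subgraph in Π with at least $(1-\varepsilon)n$ vertices. If the formula is unsatisfiable, let $F[S]\in\Pi$. Either $F[S]\in P$, or it is a triangle-free line graph and thus has maximum degree at most 2. In both cases (3) applies.

Let Δ ≥ 4. If the formula is satisfiable, the line graph of F has an induced subgraph in Π with at least $(1/\rho_\Delta-2\varepsilon)n$ vertices. Otherwise, let H be a subgraph of F whose line graph is in Π. Either $H\in P$, or its line graph is triangle-free and H has maximum degree at most 2. In both cases H has at most $(1+3\varepsilon)n$ edges.

For the second statement, use $P^*$ in place of P. ∎

### 5.1 Algorithms

It remains to prove the other achievable ratios in the table. We use two known results.

The first is the theorem of Lovász [14]. If $d_1,\dots,d_p$ are nonnegative integers with $\sum_i(d_i+1)=\Delta+1$, then the vertices of a graph of maximum degree Δ can be partitioned into sets inducing maximum degrees at most $d_1,\dots,d_p$. Local search finds the partition in polynomial time [8].

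The second is the decomposition of Klein, Plotkin and Rao [12], in its randomized form [17]. For every η > 0 there is a D with the following property. In polynomial time, one can delete a random set of edges from a planar graph, each edge with probability at most η, so that any two vertices in one remaining component were originally at distance at most D. For bounded degree, the components thus have bounded size.

**Proposition 16** *Fix Δ ≥ 3 and ε > 0. The following ratios can be achieved in randomized polynomial time on graphs of maximum degree Δ, with arbitrary nonnegative weights.*

*(a) The ratio 2/Δ − ε, for the subgraph problem of every monotone property recognizable in polynomial time.*

*(b) The ratio 3/(Δ+1) − ε if Δ ≠ 4, and 1/2 − ε if Δ = 4, for MAX COMPATIBLE CSP and for the induced subgraph problem of every hereditary property recognizable in polynomial time.*

**Proof.** All these problems can be solved exactly when the components have bounded size. For constraints, use exhaustive search in each component. For a graph property, a solution is determined up to isomorphism by its number of components of each of boundedly many isomorphism types. Dynamic programming over the components finds the heaviest candidate for each of the polynomially many count vectors, and we test each candidate for the property.

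It therefore suffices to sample a planar subgraph containing each edge, or an induced planar subgraph containing each vertex, with the required probability. We then apply the planar decomposition, removing both ends of the deleted edges in the induced case. The restriction of an optimal solution to what remains is feasible, and has the required expected weight when η is small.

For (a), choose a random pseudoforest from Observation 1.

For (b), first let Δ = 3. Repeat the following on a working copy of the graph until it is empty.

- If some vertex has degree at most 2, *keep* it and remove it from the copy. If it had two nonadjacent neighbors, join them.
- Otherwise the copy is cubic. Choose a vertex uniformly at random, *discard* it and remove it.

Degrees never increase, so a vertex is certain to be kept once one of its current neighbors is discarded. At each random step, a vertex still present is one third as likely to be discarded as to lose a neighbor. Either event decides its fate. It is therefore discarded with probability at most 1/4.

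The order in which vertices are kept is an elimination order of width at most 2 for the subgraph they induce in the original graph. This subgraph has treewidth at most 2 and is planar.

For Δ ≥ 5, write Δ + 1 as a sum of threes and fours. Take the corresponding Lovász partition into parts with degree bounds 2 and 3. Choose one part at random, giving probability 3/(Δ+1) to each part of the first kind and 4/(Δ+1) to each part of the second. A part of the first kind is planar, and to a part of the second kind we apply the procedure above. Each vertex survives with probability at least 3/(Δ+1).

For Δ = 4, use the algorithm for Δ = 5. ∎
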